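\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{abstract}
Let $\nu$ be a measure on $\R^n$ with density proportional to $e^{-V}$, where $V:\R^n\to[0,\infty)$ is convex and $p$-homogeneous, $1<p<\infty$. Aishwarya and Rotem used optimal transport to show that $\nu$ satisfies the Brunn--Minkowski inequality with exponent $\frac{p-1}{pn}$ for sets that are star-shaped about the origin. We derive their inequality from one application of the Pr\'ekopa--Leindler inequality and an elementary pointwise bound on $V$. The proof uses no transport, entropy or approximation, and only the set of smaller measure needs to be star-shaped.

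When $\nu$ is a probability measure, the same pointwise bound and McCann's change of variables formula also give a short proof of the entropic form of their theorem.
\end{abstract}

\title[Star bodies and homogeneous potentials]{Brunn--Minkowski for star bodies and homogeneous potentials via Pr\'ekopa--Leindler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Improved Brunn--Minkowski inequalities}
Given a measure $\nu$ on $\R^n$ and a number $\kappa>0$, one may ask which pairs of sets $K_0,K_1\subseteq\R^n$ obey
\begin{equation}\label{eq:BM}
\nu\big((1-t)K_0+tK_1\big)^{\kappa}\ge(1-t)\nu(K_0)^{\kappa}+t\nu(K_1)^{\kappa},\qquad 0\le t\le1 .
\end{equation}
For Lebesgue measure and $\kappa=\frac1n$, all nonempty Borel sets do. This is the classical Brunn--Minkowski inequality, surveyed in \cite{Gardner}. For the standard Gaussian measure $\gamma$, no positive exponent works for all sets, as one sees by moving one of them far from the origin.

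Gardner and Zvavitch \cite{GZ} asked whether $\gamma$ satisfies \eqref{eq:BM} with $\kappa=\frac1n$ for convex sets containing the origin. Nayar and Tkocz \cite{NT} found a counterexample. Kolesnikov and Livshyts \cite{KL} then obtained $\kappa=\frac1{2n}$ for this class, and Eskenazis and Moschidis \cite{EM} obtained $\kappa=\frac1n$ for origin-symmetric convex sets. By \cite{LMNZ}, the latter result extends to every even log-concave measure if the log-Brunn--Minkowski conjecture holds, and a proof of that conjecture was recently announced in \cite{OpenAI}. These results all concern convex sets.

\subsection{A direct proof for star bodies}
Aishwarya and Rotem \cite{AR} dispensed with convexity of the sets when the potential of $\nu$ is homogeneous. Call a nonempty Borel set $K$ a \emph{star body} if $sK\subseteq K$ for all $s\in[0,1]$, and call $V$ \emph{$p$-homogeneous} if $V(sx)=s^pV(x)$ for all $s>0$ and $x\in\R^n$. Our aim is a short proof of their main result, \cite[Theorem 1.3]{AR}. It comes out in the following slightly stronger form.

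\begin{thm}\label{thm:BM}
Let $1<p<\infty$, let $V:\R^n\to[0,\infty)$ be convex and $p$-homogeneous, and let $\nu$ have density proportional to $e^{-V}$. Let $K_0$ be a star body and $K_1$ a nonempty Borel set with $\nu(K_0)\le\nu(K_1)$. Then, for $0\le t\le1$,
\begin{equation}\label{eq:main}
\nu\big((1-t)K_0+tK_1\big)^{\frac{p-1}{pn}}\ge(1-t)\nu(K_0)^{\frac{p-1}{pn}}+t\nu(K_1)^{\frac{p-1}{pn}} .
\end{equation}
In particular, \eqref{eq:main} holds for any two star bodies.
\end{thm}

The last assertion, which is the theorem of \cite{AR}, follows by labelling the two bodies in order of measure.

The only earlier proof for star bodies that we know of is the original one. It replaces the sets by probability measures, joins these by optimal transport, and splits the relative entropy along the path into two parts. One part is handled by a theorem of Erbar, Kuwada and Sturm \cite{EKS}. The other is differentiated twice and estimated through the inverse Hessian of $V$ and a moment bound, after which the smoothness assumption on $V$ is removed by approximation. The functional versions in \cite{AL,MMRR} take the results of \cite{AR} as input. For convex bodies containing the origin, Xiong and Yang \cite{XY} obtain a larger exponent by the elliptic method of \cite{KL}, which needs convexity. They also show that $\frac{p-1}{pn}$ is asymptotically optimal as $n\to\infty$ for $V=|x|^p/p$.

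We apply the Pr\'ekopa--Leindler inequality once, with an exponent $\lambda$ that differs from the Minkowski coefficient $t$, and then choose the best $\lambda$. This device is not new. It extends the usual passage from the multiplicative to the additive Brunn--Minkowski inequality. Livshyts, Marsiglietti, Nayar and Zvavitch \cite{LMNZ} used it for unconditional sets, and Milman, Nakamura and Tsuji \cite{MNT} use it for centered convex sets in Gauss space.

What makes the device work for star bodies is a pointwise inequality for $V$, Lemma~\ref{lem:key}. It shows that the mismatch between $\lambda$ and $t$ can be paid for by multiplying the potential on $K_0$ alone by a constant $\alpha\ge1$. By homogeneity this amounts to dilating $K_0$, and a star body only grows when it is dilated. The lemma rests on the concavity of $s\mapsto e^{-(p-1)s^p/p}$ on $[0,1]$, which is a one-variable counterpart of the concavity of the exponentiated potential energy found in \cite[Section 3]{AR}.

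\subsection{The entropy inequality}
In \cite{AR}, the inequality for star bodies is deduced from a statement about the relative entropy $D(\cdot\Vert\nu)$. We do not need that statement for Theorem~\ref{thm:BM}, but Lemma~\ref{lem:key} proves it as well, with no differentiation along the transport. The relevant definitions are recalled in Section~\ref{sec:entropy}.

\begin{thm}[{\cite[Theorem 1.4 and Section 3]{AR}}]\label{thm:entropy}
Let $V$ and $p$ be as in Theorem~\ref{thm:BM}, and suppose that $\nu$ is a probability measure with density proportional to $e^{-V}$. Let $\mu_0,\mu_1$ be probability measures with finite second moments such that $\int V\dd\mu_i\le\frac np$ for $i=0,1$. Then, along any displacement interpolation $\{\mu_t\}_{t\in[0,1]}$ between them,
\[
t\mapsto e^{-\frac{p-1}{pn}D(\mu_t\Vert\nu)}
\]
is concave. The moment assumptions hold whenever $\mu_0$ and $\mu_1$ have radially decreasing densities with respect to $\nu$.
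\end{thm}

Section~\ref{sec:overview} records the two classical inequalities that we use and outlines the method. Theorem~\ref{thm:BM} is proved in Section~\ref{sec:BM}, and Theorem~\ref{thm:entropy} in Section~\ref{sec:entropy}.

\subsection*{Some notation and conventions}
\begin{itemize}
\item Throughout, $V$ and $p$ are as in Theorem~\ref{thm:BM}, and
\[
q=\frac{p}{p-1},\qquad N=qn=n+\frac{qn}{p}.
\]
The exponent in both theorems is thus $1/N$.
\item We write $K_t=(1-t)K_0+tK_1$. This set is analytic, hence Lebesgue measurable.
\item Integrals with no measure indicated are Lebesgue integrals over $\R^n$. We set $0\log0=0$ and $0^0=1$.
\end{itemize}

\section{Means, Pr\'ekopa--Leindler, and an overview of the method}\label{sec:overview}

For $0<t<1$ and $0<\lambda\le1$, put
\[
\delta=\delta(\lambda,t)=(1-\lambda)\log\frac{1-\lambda}{1-t}+\lambda\log\frac{\lambda}{t}.
\]
For $a\ge0$ and $b>0$ we have
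\begin{equation}\label{eq:AMGM}
(1-t)a+tb\ge e^{-\delta}a^{1-\lambda}b^{\lambda},
\end{equation}
with equality when
\begin{equation}\label{eq:lambda}
\lambda=\frac{tb}{(1-t)a+tb}.
\end{equation}
For $\lambda<1$ this is the arithmetic--geometric mean inequality for the numbers $\frac{1-t}{1-\lambda}a$ and $\frac t\lambda b$ with weights $1-\lambda$ and $\lambda$. For $\lambda=1$ it reads $(1-t)a+tb\ge tb$. Taking $a=b=1$ shows that $\delta\ge0$. Note also that \eqref{eq:lambda} gives $\lambda\ge t$ whenever $a\le b$.

The Pr\'ekopa--Leindler inequality (\cite{Prekopa,Leindler}; see also \cite{Gardner}) is the case $\lambda=t$, $\delta=0$, of the next statement. The general case is a rescaling of it.

\begin{prop}\label{prop:PL}
Let $t,\lambda\in(0,1)$, and let $f,g,h:\R^n\to[0,\infty)$ be measurable, with $f$ and $g$ integrable. If $h((1-t)x+ty)\ge f(x)^{1-\lambda}g(y)^{\lambda}$ for all $x,y\in\R^n$, then
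\[
\int h\ge e^{-n\delta}\Big(\int f\Big)^{1-\lambda}\Big(\int g\Big)^{\lambda}.
\]
\end{prop}

\begin{proof}
The functions $F(x)=f\big(\frac{1-\lambda}{1-t}x\big)$ and $G(y)=g\big(\frac{\lambda}{t}y\big)$ satisfy $h((1-\lambda)x+\lambda y)\ge F(x)^{1-\lambda}G(y)^\lambda$. Apply the Pr\'ekopa--Leindler inequality, noting that $\int F=\big(\frac{1-t}{1-\lambda}\big)^n\int f$ and $\int G=\big(\frac t\lambda\big)^n\int g$.
\end{proof}

By the equality case of \eqref{eq:AMGM}, Theorem~\ref{thm:BM} reduces to the multiplicative bound
\[
\nu(K_t)\ge e^{-N\delta}\nu(K_0)^{1-\lambda}\nu(K_1)^\lambda\qquad\text{for }\lambda\ge t .
\]
Proposition~\ref{prop:PL} uses $n\delta$ of the allowed loss $N\delta$. We show next that the potential costs at most the remaining $\frac{qn}{p}\delta$.

\section{Dimensional concavity of measures with homogeneous potential}\label{sec:BM}

\begin{lem}\label{lem:key}
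Let $0<t<1$ and $t\le\lambda\le1$. Then, for all $x,y\in\R^n$,
\begin{equation}\label{eq:key}
V\big((1-t)x+ty\big)\le(1-\lambda+q\delta)V(x)+\lambda V(y).
\end{equation}
\end{lem}

\begin{proof}
If $V(x)\le V(y)$, this follows from the convexity of $V$, because $\lambda\ge t$ and $\delta\ge0$.

Otherwise, by homogeneity, we may assume that $V(x)=1$ and $V(y)=r^p$ with $0\le r<1$. The function $V^{1/p}$ is the Minkowski functional of the convex set $\{V\le1\}$, so it is convex. Hence the left side of \eqref{eq:key} is at most $(1-t+tr)^p$. The function $\psi(s)=e^{-s^p/q}$ is concave on $[0,1]$, since
\[
\psi''(s)=(p-1)^2s^{p-2}(s^p-1)\psi(s)\le0\qquad\text{for }0<s<1 .
\]
Together with \eqref{eq:AMGM}, this gives
\[
\psi(1-t+tr)\ge(1-t)\psi(1)+t\psi(r)\ge e^{-\delta}\psi(1)^{1-\lambda}\psi(r)^{\lambda}.
\]
Applying $-q\log$ to both ends yields $(1-t+tr)^p\le q\delta+1-\lambda+\lambda r^p$, as required.
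\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BM}]
We may assume that $0<t<1$ and $\mathrm{d}\nu=e^{-V}\mathrm{d}x$. Since $0\in K_0$,
\[
\nu(K_t)\ge\nu(tK_1)=t^n\int_{K_1}e^{-t^pV}\ge t^N\nu(K_1).
\]
This settles the cases $\nu(K_0)=0$ and $\nu(K_1)=\infty$.

In the remaining case, define $\lambda$ by \eqref{eq:lambda} with $a=\nu(K_0)^{1/N}$ and $b=\nu(K_1)^{1/N}$. Then $t\le\lambda<1$. Put $\alpha=1+\frac{q\delta}{1-\lambda}\ge1$. By Lemma~\ref{lem:key}, the functions
\[
f=\ind_{K_0}e^{-\alpha V},\qquad g=\ind_{K_1}e^{-V},\qquad h=\ind_{K_t}e^{-V}
\]
satisfy the hypothesis of Proposition~\ref{prop:PL}. As $K_0$ is a star body, $\alpha^{1/p}K_0\supseteq K_0$. Substituting $z=\alpha^{1/p}x$ therefore gives
\[
\int f=\alpha^{-n/p}\,\nu\big(\alpha^{1/p}K_0\big)\ge\alpha^{-n/p}\,\nu(K_0).
\]
Finally, $\alpha^{1-\lambda}\le e^{(1-\lambda)(\alpha-1)}=e^{q\delta}$. So Proposition~\ref{prop:PL} yields
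\begin{align*}
\nu(K_t)&\ge e^{-n\delta}\,e^{-\frac{qn}{p}\delta}\,\nu(K_0)^{1-\lambda}\nu(K_1)^{\lambda}\\
&=\big(e^{-\delta}a^{1-\lambda}b^{\lambda}\big)^N=\big((1-t)a+tb\big)^N .\qedhere
\end{align*}
\end{proof}

\begin{rem}
When $K_1$ is not a star body, the condition $\nu(K_0)\le\nu(K_1)$ cannot be dropped. For $\nu=\gamma$ and $t=\frac12$, inequality \eqref{eq:main} fails if $K_0$ is the unit ball and $K_1$ is a distant point.
\end{rem}

\section{Dimensional convexity of relative entropy}\label{sec:entropy}

In this section $\mathrm{d}\nu=Z^{-1}e^{-V}\mathrm{d}x$ is a probability measure. The relative entropy of a probability measure $\mu$ is $D(\mu\Vert\nu)=\int\log\frac{\mathrm{d}\mu}{\mathrm{d}\nu}\dd\mu\in[0,\infty]$ if $\mu\ll\nu$, and is $\infty$ otherwise.

A pair $(X_0,X_1)$ of square-integrable random vectors is \emph{optimally coupled} if it minimizes $\E|X_0-X_1|^2$ among all pairs with the same marginals. The laws $\mu_t$ of $X_t=(1-t)X_0+tX_1$ then form a \emph{displacement interpolation}. Each pair $(X_s,X_u)$ with $s,u\in[0,1]$ is again optimally coupled, by the triangle inequality for the Wasserstein distance. Since Theorem~\ref{thm:entropy} is a statement about these interpolations, we need their classical description.

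\begin{thm}[Brenier \cite{Brenier}, McCann \cite{McCann}]\label{thm:McCann}
Let $(X_0,X_1)$ be optimally coupled, and suppose that $X_1$ has a Lebesgue density $\rho_1$. Then $X_0=\nabla\varphi(X_1)$ almost surely for some convex function $\varphi$, and the Alexandrov Hessian $H=\nabla^2\varphi(X_1)$ is almost surely defined and positive semidefinite. For each $0<t\le1$, the vector $X_t$ has a density $\rho_t$, and
\begin{equation}\label{eq:Jacobian}
\rho_1(X_1)=\rho_t(X_t)\det\big((1-t)H+tI\big)\quad\text{almost surely.}
\end{equation}
If $X_0$ has a density $\rho_0$, then \eqref{eq:Jacobian} also holds for $t=0$.
\end{thm}

A textbook reference is \cite[Theorems 2.12 and 4.8, Proposition 5.9]{Villani}.

We first verify the last sentence of Theorem~\ref{thm:entropy}. A function $w$ is \emph{radially decreasing} if $w(sx)\le w(x)$ for all $s\ge1$ and $x\in\R^n$. The bound on $\int V\dd\mu$ below is from \cite[Section 3]{AR}, which follows \cite[Lemma 5.3]{KL}. Here it comes from the same substitution as in Section~\ref{sec:BM}.

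\begin{lem}\label{lem:moment}
If a probability measure $\mu$ has a radially decreasing density $w$ with respect to $\nu$, then $\int V\dd\mu\le\frac np$ and $\mu$ has a finite second moment.
\end{lem}

\begin{proof}
For $0<s<1$, substituting $z=(1-s)^{1/p}x$ gives
\[
\int e^{sV}\dd\mu=(1-s)^{-n/p}\int w\big((1-s)^{-1/p}z\big)\dd\nu(z)\le(1-s)^{-n/p}.
\]
By Jensen's inequality, $s\int V\dd\mu\le-\frac np\log(1-s)$. Divide by $s$ and let $s\to0$.

The convex set $\{V\le1\}$ has nonempty interior, and it has finite volume because $Z<\infty$. It is therefore bounded, so $V(x)\ge c|x|^p$ for some $c>0$. The display above then shows that all moments of $\mu$ are finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Write $D_t=D(\mu_t\Vert\nu)$, $a=e^{-D_0/N}$ and $b=e^{-D_1/N}$. By convexity of $V$, every $\mu_t$ satisfies $\int V\dd\mu_t\le\frac np$, so the hypotheses pass to subintervals of $[0,1]$. It thus suffices to show that
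\[
e^{-D_t/N}\ge(1-t)a+tb\qquad\text{for }0<t<1 .
\]
By symmetry we may assume $a\le b$. We may also assume $b>0$, so that $X_1$ has a density. Define $\lambda\in[t,1]$ by \eqref{eq:lambda}. If $\lambda<1$, then $D_0<\infty$ and $X_0$ has a density too. If $\lambda=1$, all terms below with the coefficient $1-\lambda$ are to be omitted.

Applying \eqref{eq:AMGM} to each eigenvalue of $H$ gives
\[
\det\big((1-t)H+tI\big)\ge e^{-n\delta}(\det H)^{1-\lambda}.
\]
Hence, by \eqref{eq:Jacobian}, almost surely
\[
\log\rho_t(X_t)\le(1-\lambda)\log\rho_0(X_0)+\lambda\log\rho_1(X_1)+n\delta .
\]
Add to this inequality \eqref{eq:key} with $x=X_0$ and $y=X_1$, and take expectations. Since $\log\frac{\mathrm{d}\mu_s}{\mathrm{d}\nu}=\log\rho_s+V+\log Z$, we obtain
\begin{align*}
D_t&\le(1-\lambda)D_0+\lambda D_1+n\delta+q\delta\,\E V(X_0)\\
&\le(1-\lambda)D_0+\lambda D_1+N\delta .
\end{align*}
Therefore $e^{-D_t/N}\ge e^{-\delta}a^{1-\lambda}b^\lambda=(1-t)a+tb$. Together with Lemma~\ref{lem:moment}, this proves the theorem.
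\end{proof}

\end{document}
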